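# On the sample size for the single facility location problem with average distances under monotone and unitarily invariant norms

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many independent observations of the demand are needed to locate a facility whose expected cost is within a factor $1+\varepsilon$ of the optimum, for every demand distribution with finite mean. For any family of monotone norms on vectors, or of unitarily invariant norms on real square matrices, we prove a dichotomy. If the family contains almost isometric copies of $\ell_\infty^k$ for all $k$, no sample size independent of the dimension improves on the trivial factor 2. Otherwise a number of observations polynomial in $1/\varepsilon$ suffices in every dimension. Under a lower $q$-estimate, $q\ge2$, this number is $\varepsilon^{-q}$ up to logarithmic factors, and the exponent cannot be improved for that class of norms. In particular, about $\varepsilon^{-2}$ observations suffice for the nuclear norm. For the $\ell_p$ and Schatten $p$-norms, $1\le p<\infty$, the exact exponent is $\max\{2,p-1\}$. The dichotomy fails for general norms.

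**Mathematics Subject Classification** 90B85 · 90C15 · 46B07 · 15A60

## 1 Introduction

In a location problem with average distances the demand is a probability distribution on a normed space, and a facility is sought that minimizes its expected distance to the demand. Exact algorithms exist for some planar models [7,15]. In general the distribution has to be replaced by a discrete one. Puerto and Rodríguez-Chía [15, Theorem 7.1] showed that this can be done with any prescribed error in every separable Banach space. Their construction takes one point from each cell of a fine partition. It therefore requires knowledge of the distribution, and its size is in general exponential in the dimension.

This leaves a basic question: for which norms is a number of demand points depending only on the accuracy enough? We study it when the distribution is unknown and the points are independent observations. Placing the facility at a single observation gives an expected cost of at most twice the optimum, whatever the norm. The issue is whether a larger sample brings this factor down to 1 uniformly in the dimension.

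Two kinds of positive answer are known. The first treats the model as a stochastic convex program. Mirror descent and regularization give dimension-free bounds when the norm is equivalent, with uniform constants, to a uniformly convex one [13,16,17]. This yields $O(\varepsilon^{-2})$ observations for the Euclidean norm, see also [6], and $O(\varepsilon^{-\max\{2,p\}})$ for $\ell_p$ with $1<p<\infty$. For $\ell_1$ and for the nuclear norm these methods give bounds that grow with the dimension. The second kind shows that the sampled problem is itself a good substitute for the original one. It is available for $\ell_1$ and $\ell_2$ [4,5], by means of metric embeddings that are special to these norms.

We answer the question for all monotone norms and all unitarily invariant matrix norms. The only obstruction is the presence of large almost isometric copies of $\ell_\infty^k$ (Theorem 6.1). By the Maurey–Pisier theorem [11], this means that the answer is governed by cotype. The main step is Theorem 5.1: if such a norm has a lower $q$-estimate with constant $K$, where $q\ge2$, then one convex program built from $n$ observations has expected relative error $O(K^3(\ln n)^{5/2}n^{-1/q})$. As in [15], each demand point may use its own norm, provided these norms are of the same kind and uniformly equivalent.

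Neither of the earlier approaches can give this result. There are norms uniformly equivalent to the $\ell_1$-norm for which the factor 2 cannot be improved (Example 3.1). For the nuclear norm, nearly optimal solutions of the sampled problem can be far from optimal (Example 6.2). Our method uses a first sample to construct a change of density. We show that an optimal solution can be contracted, at little cost, into a set on which the penalty defined by this density is bounded and uniformly convex. The classical device of replacing the exponent 1 by $1+1/\ln d$, see [13], can then be used with the sample size in place of the dimension $d$.

Section 2 gathers the tools that we need. Section 3 states the model and proves lower bounds. The penalty is constructed in Sect. 4 and used in Sect. 5 to prove the upper bound. Section 6 derives the characterization, and Sect. 7 finds the exponents of the $\ell_p$ and Schatten norms. Section 8 lists some open questions.

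## 2 Basic tools and definitions

Vectors and matrices are treated together. Throughout, $\mathcal A$ is the space of real block diagonal $d\times d$ matrices with prescribed block sizes. Blocks of size one give $\mathbb R^d$, and a single block gives all square matrices. The letter $C$ denotes absolute constants unless stated otherwise. We refer to [2,10] for background.

1. A *contraction* is a matrix of operator norm at most 1. We write $a\preceq b$ if $b-a$ is positive semidefinite, and $|x|:=(xx^T)^{1/2}$. Each $x\in\mathcal A$ can be written $x=|x|u$ with $u\in\mathcal A$ orthogonal.
2. A norm $N$ on $\mathcal A$ is an *ideal norm* if $N(PxQ)\le N(x)$ for all contractions $P,Q\in\mathcal A$. Equivalently, $N(x)=g(s(x))$, where $s(x)$ lists the singular values block by block and $g$, the *gauge* of $N$, is a norm on $\mathbb R^d$ invariant under sign changes and under permutations within blocks. In the two extreme cases above, these are exactly the monotone norms and the unitarily invariant norms.
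3. For $r\ge1$ we put $N_r(x):=N(|x|^r)^{1/r}$. This is again an ideal norm.
4. An ideal norm has a *lower $q$-estimate with constant $K$* if $\big(\sum_j g(v_j)^q\big)^{1/q}\le K\,g\big(\sum_jv_j\big)$ whenever the $v_j\in\mathbb R^d$ have disjoint supports.
5. A family of norms *contains all cubes* if, for every $k$ and $\eta>0$, some member has unit vectors $v_1,\dots,v_k$ such that all sums $\sum_j\pm v_j$ have norm at most $1+\eta$. This is the same as containing almost isometric copies of every $\ell_\infty^k$.

**Theorem 2.1** *Let $N$ be an ideal norm and $a,b\in\mathcal A$.*

1. *If $0\preceq a\preceq b$, then $N(a)\le N(b)$. Deleting the off-diagonal entries of a matrix does not increase $N$. Moreover, $N_2(a)^2=N(aa^T)$.*
2. *$N(ab)\le N_r(a)N_{r'}(b)$ if $1<r<\infty$ and $1/r+1/r'=1$.*
3. *If $aa^T\preceq bb^T$, then $a=bW$ for a contraction $W\in\mathcal A$.*
4. *If $a\succeq0$, $1<r<2$ and $\theta=1-1/r$, then $N_r(a^{1-2\theta}b)\le N(ab)^{1-2\theta}N_2(b)^{2\theta}$.*

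*Proof* The first three assertions are standard, see [2]. For the last, Hölder's inequality gives $\|a^{1-2\theta}b\|\le\|ab\|^{1-2\theta}\|b\|^{2\theta}$ in the operator norm. Applying this to exterior powers shows that, in each block, $s(a^{1-2\theta}b)^r$ is weakly majorized by $s(ab)^{r(1-2\theta)}\,(s(b)^2)^{r\theta}$. Since $r(1-2\theta)+r\theta=1$, Hölder's inequality for $g$ completes the proof. □

The next result is the stability argument of [3,16].

**Theorem 2.2** *Let $f(y,t)$ be integrable in $t$, and convex and 1-Lipschitz in $y$ on a finite-dimensional normed space. Put $F(y)=\mathbb Ef(y,t)$. Let $\psi\ge0$ be strictly convex, of superlinear growth, and such that*
$$\psi(y)+\psi(y')-2\psi\big(\tfrac{y+y'}2\big)>\frac{\|y-y'\|}{m}\qquad\text{whenever }\|y-y'\|>e_0 .$$
*If $\hat y$ minimizes $\frac1m\sum_{i=1}^mf(y,t_i)+\psi(y)$ for independent copies $t_i$ of $t$, then $\mathbb EF(\hat y)\le F(y)+\psi(y)+e_0$ for every $y$.*

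*Proof* Replace $t_i$ by an independent copy and let $\hat y'$ be the new minimizer. Each of the two objectives, evaluated at the minimizer of the other, exceeds its minimum by at least $\psi(\hat y)+\psi(\hat y')-2\psi(\frac{\hat y+\hat y'}2)$. The two excesses add up to at most $2\|\hat y-\hat y'\|/m$. Hence $\|\hat y-\hat y'\|\le e_0$, and
$$\mathbb EF(\hat y)=\mathbb Ef(\hat y',t_i)\le\mathbb Ef(\hat y,t_i)+e_0 .$$
Average over $i$ and use the minimality of $\hat y$. □

## 3 The basic model. Lower bounds

Let $\mu$ be a probability measure with finite first moment on a finite-dimensional space. Let $\gamma_t$ be uniformly equivalent norms depending measurably on $t$. The problem is
$$\phi^*:=\min_x\ \phi(x),\qquad \phi(x):=\int\gamma_t(x-t)\,\mu(\mathrm dt).\tag{P}$$
The minimum is attained because $\phi$ is continuous and coercive.

A *rule* is a measurable function $\hat x$ of $n$ independent observations from $\mu$. When $\gamma_t=N$ for all $t$, we denote by $\mathcal R_n(N)$ the infimum of the numbers $c$ for which some rule satisfies $\mathbb E\phi(\hat x)\le c\,\phi^*$ for every $\mu$. For a family $\mathcal N$ of norms, possibly in different dimensions, we put $\mathcal R_n(\mathcal N):=\sup_{N\in\mathcal N}\mathcal R_n(N)$. Taking $\hat x$ to be the first observation shows that $\mathcal R_n\le2$.

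Most of our lower bounds use the following *sign experiment*. Given points $t_j^\pm$, $j=1,\dots,k$, choose $\sigma\in\{\pm1\}^k$ uniformly and let $\mu$ be uniform on $\{t_j^{\sigma_j}\}_{j\le k}$. The sample involves a set $S$ of at most $n$ indices. Conditionally on the sample, the signs $\sigma_j$, $j\notin S$, are independent and uniform.

**Proposition 3.1** *If a family $\mathcal N$ of arbitrary norms contains all cubes, then $\mathcal R_n(\mathcal N)=2$ for every $n$.*

*Proof* Take $v_1,\dots,v_k$ as in the definition and $t_j^\pm=\pm2v_j$. The point $\sum_j\sigma_jv_j$ shows that $\phi^*\le1+\eta$. For $j\notin S$, the conditional expected distance from $\hat x$ to $t_j^{\sigma_j}$ is at least $N(t_j^+-t_j^-)/2=2$. Hence $\mathcal R_n(\mathcal N)\ge2(1-n/k)/(1+\eta)$. □

**Proposition 3.2**

1. *Every norm on a nonzero space satisfies $\mathcal R_n(N)\ge1+\frac16n^{-1/2}$.*
2. *For every $q\ge2$ and $n$, there is a monotone norm $N$ having a lower $q$-estimate with constant 2 and $\mathcal R_n(N)\ge1+\frac1{32}n^{-1/q}$.*

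*Proof* (1) Let $N(v)=1$ and $\eta=1/(8\sqrt n)$. Consider the two measures on $\{0,v\}$ that give $v$ mass $\frac12\pm\eta$. Both have $\phi^*=\frac12-\eta$, and their objective functions add up to at least 1 everywhere. By Pinsker's inequality, the laws of the two samples are at total variation distance less than $0.3$. So, under one of the measures, $\mathbb E\phi(\hat x)-\phi^*\ge0.7\eta\ge1.4\eta\,\phi^*$.

(2) Let $k=256n$, $a=k^{-1/q}$ and $N=\max\{\|\cdot\|_\infty,\frac12\|\cdot\|_q\}$ on $\mathbb R^k$. The lower estimate follows from $N\le\|\cdot\|_q\le2N$. Take $t_j^\pm=\pm(1+a)e_j$. The point $a\sigma$ shows that $\phi^*\le1$. If $\|\hat x\|_q>8$, then $\phi(\hat x)\ge3$. Otherwise we bound the distance to $t_j^{\sigma_j}$ from below by its $j$th coordinate. The conditional expected cost is then at least
$$1+a-\frac1k\sum_{j\in S}|\hat x_j|\ \ge\ 1+a-8a\Big(\frac nk\Big)^{1-1/q}\ \ge\ 1+\frac a2 .\qquad\square$$

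For general norms, cubes are not the only obstruction.

*Example 3.1* For $k\ge2$, consider the bipartite graph that joins each $\sigma\in\{\pm1\}^k$ to the vertices $(j,\sigma_j)$, $j=1,\dots,k$. Its diameter is 4, which is also the distance between $(j,1)$ and $(j,-1)$. Fix a vertex $o$. On the vectors indexed by the other vertices, define
$$N(a):=\max\Big\{\sum_va_vf(v):\ f\text{ is 1-Lipschitz on the graph},\ f(o)=0\Big\}.$$
Then $\frac12\|a\|_1\le N(a)\le4\|a\|_1$. With $e_o:=0$, the map $v\mapsto e_v$ is an isometry. Take $t_j^\pm=e_{(j,\pm1)}$. The point $e_\sigma$ shows that $\phi^*\le1$, so $\mathcal R_n(N)\ge2(1-n/k)$ as in Proposition 3.1. These norms are uniformly equivalent to $\ell_1$-norms. Hence they have cotype 2 with a uniform constant and do not contain all cubes.

We close the section with a property of optimal solutions.

**Lemma 3.1** *Let $G$ be a norm with $\gamma_t\le G\le L\gamma_t$ for all $t$. If $x^*$ solves* (P) *and $x\ne x^*$, then*
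$$\mu\Big\{t:\ G(t-x)>\frac{G(x^*-x)}{4L}\Big\}\ge\frac1{3L}.$$

*Proof* Let $\rho=G(x^*-x)$ and let $\pi$ be the probability in question. The function $\gamma_t(x^*-t)-\gamma_t(x-t)$ has nonpositive integral. It is at least $-\rho$ everywhere, and at least $\rho/(2L)$ outside the set above. Thus $(1-\pi)/(2L)\le\pi$. □

## 4 A uniformly convex penalty

In this section and the next, $N$ is an ideal norm having a lower $q$-estimate with constant $K$, where $q\ge2$. Our aim is a uniformly convex function comparable to a power of $N_r$. Uniform convexity results of this type are due to Figiel [9] for lattices and to Tomczak-Jaegermann [18] for unitary ideals, with sharp constants for Schatten norms in [1]. We need an explicit dependence on $r$ as $r\to1$, so we give a proof.

We first remove the constant $K$ by a standard renorming, see [10, Sect. 1.f]. Let $\mathcal A_2$ be the space of $2\times2$ matrices with entries in $\mathcal A$. After reordering coordinates, it is a block diagonal space whose blocks have twice the original sizes. We identify $x\in\mathcal A$ with $x\oplus0\in\mathcal A_2$.

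**Lemma 4.1** *There is an ideal norm $G$ on $\mathcal A_2$ such that $N\le G\le KN$ on $\mathcal A$ and*
$$G(a+b)^q\ge G(a)^q+G(b)^q\qquad\text{for all }a,b\succeq0.\tag{1}$$

*Proof* For $v\in\mathbb R^{2d}$ let $\bar g(v):=\sup\big(\sum_jg(v_j)^q\big)^{1/q}$. The supremum runs over all ways of placing the coordinates of $v$ in finitely many vectors $v_j\in\mathbb R^d$, where each coordinate is used at most once and stays in its own block, and all other entries are zero. Then $\bar g$ is the gauge of an ideal norm $G$, and $N\le G\le KN$ on $\mathcal A$. By construction, $\bar g(u+v)^q\ge\bar g(u)^q+\bar g(v)^q$ for disjointly supported $u,v$.

Let $Y$ be the matrix obtained by placing $a^{1/2}$ above $b^{1/2}$. Then $Y^TY=a+b$, while $YY^T$ has diagonal blocks $a$ and $b$. Hence $(s(a),s(b))$ is majorized by $(s(a+b),0)$ in each block. It is therefore a convex combination of blockwise permutations of that vector. On each such permutation, the convex function $(u,v)\mapsto\bar g(u)^q+\bar g(v)^q$ is at most $G(a+b)^q$. This proves (1). □

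Fix $1<r\le3/2$ and put $\beta:=rq$.

**Lemma 4.2** *Let $Z,H\in\mathcal A_2$ satisfy $Z\pm H\succeq0$, and let*
$$\Gamma:=\tfrac12G_r(Z+H)^\beta+\tfrac12G_r(Z-H)^\beta-G_r(Z)^\beta .$$
*Then $G_r(H)\le C(r-1)^{-5/2}\,\Gamma^{1/\beta}$.*

*Proof* We may assume that $Z=\operatorname{diag}(z_i)$. The rows and columns of $H$ with $z_i=0$ vanish, and we ignore them.

Let $w$ be the diagonal matrix of a nonnegative subgradient of $\bar g^q$ at $(z_i^r)_i$. By Theorem 2.1(1),
$$G(Y)^q\ge G(Z^r)^q+\operatorname{tr}w(Y-Z^r)\qquad(Y\in\mathcal A_2).\tag{2}$$
Apply (2) to $Z^r-Y$ and compare with (1). This gives the following domination, in the spirit of [14]:
$$G(Y)^q\le\operatorname{tr}wY\qquad\text{if }0\preceq Y\preceq Z^r.\tag{3}$$
Inequality (2) also gives $\Gamma\ge\operatorname{tr}w\Delta$, where $\Delta:=\frac12(Z+H)^r+\frac12(Z-H)^r-Z^r$.

To estimate $\Delta$ we use
$$z^r=c_r\int_0^\infty\Big(z-\lambda+\frac{\lambda^2}{z+\lambda}\Big)\lambda^{r-2}\,\mathrm d\lambda,\qquad c_r=\frac{\sin\pi(r-1)}\pi\ge\frac{r-1}2 .$$
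A symmetric matrix $E$ of operator norm less than 1 satisfies $\frac12(I+E)^{-1}+\frac12(I-E)^{-1}\succeq I+E^2$. Taking $E=(Z+\lambda)^{-1/2}H(Z+\lambda)^{-1/2}$, we obtain
$$\Delta_{ii}\ge c_r\sum_jH_{ij}^2\int_0^\infty\frac{\lambda^r\,\mathrm d\lambda}{(z_i+\lambda)^2(z_j+\lambda)} .$$
Let $\hat z_i$ be $z_i$ rounded down to a power of 2, and $\hat Z=\operatorname{diag}(\hat z_i)$. Restricting the integral to $[\hat z_i,2\hat z_i]$ and summing with the weights $w_{ii}$ yields
$$\sum_iw_{ii}\,\hat z_i^{\,r-2}\sum_{j:\ \hat z_j\le\hat z_i}H_{ij}^2\ \le\ \Gamma':=\frac{128\,\Gamma}{r-1}.\tag{4}$$

Let $\Pi_k$ be the projection onto the coordinates with $\hat z_i=2^k$. For $l\ge0$ put $U_l:=\sum_k\Pi_kH\Pi_{k-l}$, so that $H=U_0+\sum_{l\ge1}(U_l+U_l^T)$. The matrix $U_lU_l^T=\sum_k\Pi_kH\Pi_{k-l}H\Pi_k$ commutes with $\hat Z$. Since $-Z\preceq H\preceq Z$, the operator norm of $\Pi_kH\Pi_{k-l}$ is at most $2^{k+1-l/2}$. Consequently $|U_l|=\hat ZT_l$, where $T_l$ commutes with $\hat Z$ and $0\preceq T_l\preceq2^{1-l/2}I$. By (4), $\operatorname{tr}(w\hat Z^rT_l^2)\le\Gamma'$.

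For $\eta>0$ let $Y_\eta:=\hat Z^r\,\mathbf 1_{(\eta,\infty)}(T_l)$. Then $0\preceq Y_\eta\preceq Z^r$ and $Y_\eta\preceq\eta^{-2}\hat Z^rT_l^2$, so (3) gives $G(Y_\eta)^q\le\Gamma'/\eta^2$. As $r-2/q\ge r-1$,
$$G_r(U_l)^r=G(\hat Z^rT_l^r)\le\int_0^{2^{1-l/2}}r\eta^{r-1}G(Y_\eta)\,\mathrm d\eta\le\frac5{r-1}\,2^{-l(r-1)/2}\,\Gamma'^{\,1/q}.$$
Taking $r$th roots and summing over $l$ gives $G_r(H)\le C(r-1)^{-2}\Gamma'^{\,1/\beta}$. The result follows because $\beta>2$. □

**Definition 4.1** For $x\in\mathcal A$, let $\nu(x):=\min\{G_r(Z)^\beta:\ Z\in\mathcal A_2,\ Z\succeq0,\ Z_{12}=x/2\}$.

**Theorem 4.1** *The function $\nu$ is convex and satisfies $(G_r(x)/2)^\beta\le\nu(x)\le G_r(x)^\beta$. We have $\nu(Px)\le\nu(x)$ for every contraction $P\in\mathcal A$. Moreover,*
$$\nu(x)+\nu(y)-2\nu\big(\tfrac{x+y}2\big)\ge\big(G_r(x-y)/\Lambda\big)^\beta,\tag{5}$$
*where $\Lambda=C(r-1)^{-5/2}\ge6$.*

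*Proof* Convexity is clear, and the lower bound follows from $G_r(Z_{12})\le G_r(Z)$. If $x=|x|u$, the feasible matrix
$$Z=\frac12\begin{pmatrix}|x|&x\\x^T&u^T|x|u\end{pmatrix}$$
has the same nonzero eigenvalues as $|x|$, block by block. This gives the upper bound. Replacing $Z$ by $(P\oplus I)Z(P\oplus I)^T$ shows that $\nu(Px)\le\nu(x)$. Finally, write optimal matrices for $x$ and $y$ as $Z+H$ and $Z-H$. Then $Z$ is feasible for $(x+y)/2$ and $H_{12}=(x-y)/4$, so Lemma 4.2 gives (5). □

## 5 Discretization

Let $m\ge8$. We use Theorem 4.1 with
$$r=1+\frac1{\ln m},\qquad\theta=1-\frac1r,\qquad\varepsilon_m:=\Lambda m^{-1/\beta}.$$
Note that $m^\theta\le e$ and $\varepsilon_m\le C(\ln m)^{5/2}m^{-1/q}$. Put $C_0:=3e^7$. To points $t_1,\dots,t_m\in\mathcal A$ we associate the matrix
$$D:=\frac1m\sum_{i=1}^m|\tau_i|,\qquad\tau_i:=\frac{t_i}{G(t_i)}\quad(\tau_i:=0\text{ if }t_i=0).\tag{6}$$
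Since $G(D)\le1$, Theorem 2.1(2) gives
$$G(D^\theta y)\le G_r(y).\tag{7}$$

We shall look for the facility among the points $D^\theta y$ with $G_r(y)$ bounded. An optimal solution may be far from all of these points. The next lemma provides substitutes for it.

**Lemma 5.1** *Fix $x\in\mathcal A$. For $t_1,\dots,t_m\in\mathcal A$ there are points $x_0,\dots,x_m$, with $x_k$ a Borel function of $t_1,\dots,t_k$ only, such that:*

1. *$\gamma(x_k-t_k)\le\gamma(x-t_k)+G(t_k)/m$ for every ideal norm $\gamma\le G$ and every $k\ge1$;*
2. *$\frac1m\sum_{k=1}^mG(x_k-x_{k-1})\le\varepsilon_mG(x)$;*
3. *for each $k$ there is $y_k$ with $G_r(y_k)\le C_0G(x)$ and $G(x_k-D^\theta y_k)\le\varepsilon_mG(x)$.*

*Proof* We construct $x_k=P_kx$, where $P_k$ belongs to the compact convex set
$$\mathcal C_k:=\{P\in\mathcal A:\ P\text{ is a contraction and }G((I-P)\tau_i)\le1/m\text{ for }i\le k\}.$$
Any such choice satisfies assertion 1, because $x_k-t_k=P_k(x-t_k)-(I-P_k)t_k$. For the other assertions we may assume, by homogeneity, that $G(x)=1$.

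Let $\alpha:=|x|^{1/r}$. Then $\nu(\alpha)\le1$, and Theorem 2.1(2) gives $G(Qx)\le G_r(Q\alpha)$ for all $Q\in\mathcal A$. Let $P_k$ minimize $\nu(P\alpha)$ over $\mathcal C_k$. By (5),
$$\nu(Q\alpha)-\nu(P_k\alpha)\ge\big(G(Qx-x_k)/\Lambda\big)^\beta\qquad(Q\in\mathcal C_k).\tag{8}$$
In particular, $x_k$ does not depend on the minimizer chosen. It is continuous in $\tau_1,\dots,\tau_k$, since $P=I$ strictly satisfies the constraints that involve them.

The sets $\mathcal C_k$ decrease and contain $I$. Summing (8) with $Q=P_{k+1}$ gives $\sum_{k=1}^mG(x_k-x_{k-1})^\beta\le\Lambda^\beta$. Assertion 2 follows from Hölder's inequality.

For assertion 3, write $a=x_k=|a|u$ and $M=m^7$, and note that $G(a)\le1$. Let $\Pi$ be the spectral projection of $MD-|a|$ for its positive eigenvalues, and $\Pi'=I-\Pi$. Then
$$\Pi|a|\Pi\preceq M\,\Pi D\Pi,\qquad M\,\Pi'D\Pi'\preceq\Pi'|a|\Pi'.\tag{9}$$

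We first show that $\delta:=G(\Pi'a)$ is small. Since $|\tau_i|\preceq mD$, Theorem 2.1 and (9) give
$$G(\Pi'\tau_i)\le G(\Pi'|\tau_i|\Pi')^{1/2}\le(m/M)^{1/2}=m^{-3}.$$
Let $\eta=m^{-2}$ and $Q=(1-\eta)\Pi P_k+\eta I$. We have $I-Q=(1-\eta)\big(\Pi'+\Pi(I-P_k)\big)$. Hence $G((I-Q)\tau_i)\le(1-\eta)(1+\eta)/m$ for $i\le k$, and $Q\in\mathcal C_k$. By Theorem 4.1, $\nu(Q\alpha)\le\nu(P_k\alpha)+\eta$. Now (8) yields
$$\delta\le G(a-Qx)+G(Qx-\Pi a)\le\Lambda\eta^{1/\beta}+2\eta\le(\Lambda+2)m^{-2/\beta}.$$
As $\Lambda\ge6$, we get $2\sqrt\delta\le\varepsilon_m$. Clearly also $\delta\le1$.

By the first inequality of (9) and Theorem 2.1(3), there is a contraction $W$ with $\Pi|a|^{1/2}=\sqrt M\,\Pi D^{1/2}W$. Therefore
$$|a|^{1/2}-\sqrt MD^{1/2}W=\Pi'|a|^{1/2}-\sqrt M\,\Pi'D^{1/2}W.$$
We have $G(\Pi'|a|\Pi')\le G(\Pi'|a|)=\delta$. By the second inequality of (9), both terms on the right have $G_2$-norm at most $\sqrt\delta$. Thus $b:=\sqrt M\,W|a|^{1/2}u$ satisfies
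$$G(a-D^{1/2}b)\le2\sqrt\delta,\qquad G(D^{1/2}b)\le3,\qquad G_2(b)\le\sqrt M.$$
Take $y_k:=D^{1/2-\theta}b$. Then $D^\theta y_k=D^{1/2}b$, and Theorem 2.1(4) gives $G_r(y_k)\le3M^\theta\le C_0$. □

Suppose now that the $\gamma_t$ are ideal norms with $\gamma_t\le N\le\kappa\gamma_t$. Put $L:=K\kappa$, so that $\gamma_t\le G\le L\gamma_t$.

**ALGORITHM 5.1**

1. *INPUT: independent observations $t_0,t_1,\dots,t_{2m}$, together with their norms $\gamma_{t_i}$.*
2. *Form the matrix $D$ of (6) from $t_1-t_0,\dots,t_m-t_0$. Put*
$$R=\frac{24L^2}m\sum_{i=1}^mG(t_i-t_0),\qquad B=C_0R.$$
3. *If $B=0$, let $\hat y=0$. Otherwise let $\hat y$ solve*
$$\min_{y\in\mathcal A}\ \frac1m\sum_{i=m+1}^{2m}\gamma_{t_i}(t_0+D^\theta y-t_i)+\varepsilon_mB^{1-\beta}\nu(y).$$
4. *OUTPUT: $\hat x=t_0+D^\theta\hat y$.*

**Theorem 5.1** *Let $N$ be an ideal norm having a lower $q$-estimate with constant $K$, where $q\ge2$. Let the $\gamma_t$ be ideal norms with $\gamma_t\le N\le\kappa\gamma_t$, and let $\mu$ have finite first moment. For $n\ge17$, Algorithm 5.1 with $m=\lfloor(n-1)/2\rfloor$ satisfies*
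$$\mathbb E\phi(\hat x)\le\Big(1+C(K\kappa)^3\,\frac{(\ln n)^{5/2}}{n^{1/q}}\Big)\phi^*,$$
*where $C$ is an absolute constant.*

*Proof* Fix an optimal solution $x^*$. Condition on $t_0$, translate so that $t_0=0$, and put $\rho=G(x^*)$.

Apply Lemma 5.1 to $x=x^*$. Let $\bar x$ and $\bar y$ be the averages of the $x_k$ and of the $y_k$ over $0\le k<m$. Since $x_{k-1}$ is independent of $t_k$, we have $\mathbb E\phi(x_{k-1})=\mathbb E\gamma_{t_k}(x_{k-1}-t_k)$. Assertions 1 and 2 and the convexity of $\phi$ give
$$\mathbb E\phi(\bar x)-\phi^*\le\frac{\mathbb EG(t_1)}m+\varepsilon_m\rho.\tag{10}$$
By assertion 3, $G_r(\bar y)\le C_0\rho$ and $\phi(D^\theta\bar y)\le\phi(\bar x)+\varepsilon_m\rho$.

Next condition also on $t_1,\dots,t_m$. By (7), the function $y\mapsto\gamma_t(D^\theta y-t)$ is 1-Lipschitz for $G_r$. By (5), the penalty in Step 3 satisfies the hypothesis of Theorem 2.2 with $e_0=\varepsilon_mB$. Hence
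$$\mathbb E[\phi(\hat x)\mid t_1,\dots,t_m]\le\phi(D^\theta y)+2\varepsilon_mB\qquad\text{whenever }G_r(y)\le B.\tag{11}$$
This also holds if $B=0$. If $R\ge\rho$, we use (11) with $y=\bar y$. If $R<\rho$, we use it with $y=0$, and note that $\phi(0)\le\phi^*+\rho$.

The event $R<\rho$ requires that fewer than $m/(6L)$ of the points $t_1,\dots,t_m$ satisfy $G(t_i)>\rho/(4L)$. By Lemma 3.1 and Chernoff's bound, it has probability at most $e^{-m/(24L)}\le24L/m$. Since $\phi(\bar x)\ge\phi^*$ always, (10) and (11) give
$$\mathbb E\phi(\hat x)-\phi^*\le\frac{\mathbb EG(t_1)}m+2\varepsilon_m\rho+48C_0L^2\varepsilon_m\,\mathbb EG(t_1)+\frac{24L\rho}m .$$
Finally, undo the translation and integrate over $t_0$. We have $\mathbb EG(x^*-t_0)\le L\phi^*$ and $\mathbb EG(t_1-t_0)\le2L\phi^*$. As $1/m\le\varepsilon_m$, the expected excess is at most $CL^3\varepsilon_m\phi^*$. □

By Proposition 3.2(2), the exponent $1/q$ is optimal for every $q\ge2$.

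## 6 The characterization

We can now describe the families of ideal norms for which the sample size does not depend on the dimension.

**Theorem 6.1** *For a family $\mathcal N$ of ideal norms, the following are equivalent.*

1. *$\mathcal R_n(\mathcal N)<2$ for some $n$.*
2. *$\mathcal N$ does not contain all cubes.*
3. *There are $q,K<\infty$ such that every member of $\mathcal N$ has a lower $q$-estimate with constant $K$.*
4. *There are $c,a>0$ such that $\mathcal R_n(\mathcal N)\le1+cn^{-a}$ for all $n$.*

*Proof* Proposition 3.1 shows that 1 implies 2. A lower estimate persists when $q$ is increased, so 3 implies 4 by Theorem 5.1. Obviously 4 implies 1.

The remaining implication is a standard blocking argument, see [10, Sect. 1.f]. By 2, there are $k\ge2$ and $b>1$ such that, for every gauge $g$ of the family, the sum of $k$ disjointly supported unit vectors has norm at least $b$. By monotonicity and induction, the sum of $k^l$ disjointly supported vectors of norm at least 1 has norm at least $b^l$. Let $\omega=\ln b/\ln k$. If $v_1,v_2,\dots$ have disjoint supports and nonincreasing norms, it follows that $g(v_j)\le b\,j^{-\omega}g(\sum_iv_i)$. This gives 3 for any $q\ge2$ with $q\omega>1$. □

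*Example 6.1* The nuclear norm has a lower 2-estimate with constant 1. By Proposition 3.2(1) and Theorem 5.1, in every dimension and for $n\ge17$,
$$\frac1{6\sqrt n}\le\mathcal R_n-1\le\frac{C(\ln n)^{5/2}}{\sqrt n}.$$
More generally, consider the sum of the $k$ largest singular values of a $d\times d$ matrix, or of the $k$ largest absolute coordinates of a vector in $\mathbb R^d$. A family of these norms satisfies Theorem 6.1 exactly when $d/k$ is bounded. Indeed, such a norm has a lower 2-estimate with constant $d/k$. On the other hand, there are $\lfloor d/k\rfloor$ disjointly supported unit vectors whose sum has norm 1.

For $\ell_1$ and $\ell_2$, nearly optimal solutions of a sampled problem of dimension-free size are, with high probability, nearly optimal for (P), see [4,5]. The next example, modelled on the constructions of spurious minimizers in [8,16], shows that this fails for the nuclear norm.

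*Example 6.2* On $(\mathbb R^2)^{\otimes k}$, let $Z_j$ and $X_j$ act on the $j$th factor as $\operatorname{diag}(1,-1)$ and as the exchange of the two coordinates, respectively. Let $N$ be the nuclear norm divided by $2^k$, and let $\mu$ be uniform on the $2k$ matrices $\pm I+Z_j/\sqrt2$. Then $\phi^*\le\phi(0)=1$.

Let $S$ be the set of indices seen in a sample of size $n$, and put $x_S=2^{-1/2}\prod_{j\in S}X_j$. If $j\in S$, then $x_S$ anticommutes with $Z_j$, and its distance to $\pm I+Z_j/\sqrt2$ is 1. If $j\notin S$, they commute, and the distance is $(1+\sqrt2)/2$. Taking traces shows that the sampled objective is everywhere at least $1-|w_+-w_-|$, where $w_\pm$ are the observed frequencies of the two signs. So $x_S$ solves the sampled problem with expected error at most $n^{-1/2}$. Nevertheless, $\phi(x_S)\ge1+0.2(1-n/k)$.

## 7 The $\ell_p$ and Schatten case

Theorem 5.1 has the right exponent for the class of norms with a lower $q$-estimate, but an individual norm may admit a better one. Let $\mathcal N_p$ be the family of the $\ell_p$-norms, or that of the Schatten $p$-norms, in all dimensions. Proposition 3.1 gives $\mathcal R_n(\mathcal N_\infty)=2$. In this section constants may depend on $p$.

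**Theorem 7.1** *Let $1\le p<\infty$ and $a=1/\max\{2,p-1\}$. There are $c,C>0$ such that, for $n\ge2$,*
$$cn^{-a}\le\mathcal R_n(\mathcal N_p)-1\le\begin{cases}C(\ln n)^{5/2}n^{-a}&\text{if }p<2,\\ Cn^{-a}&\text{if }p\ge2.\end{cases}$$

*Proof* We write $\|\cdot\|$ for the norm.

*Lower bound.* By Proposition 3.2(1) we may assume $p>3$. Run the sign experiment with $t_j^\pm=\pm e_j$ and $k=An$, where $A\ge2$ is a large integer. For matrices, the $e_j$ are diagonal, and $\hat x$ may be replaced by its diagonal. With $b=(2k)^{-1/(p-1)}$, the point $b\sigma$ shows that
$$\phi^*\le(1-b+kb^p)^{1/p}\le1-\frac b{2p}.$$
The conditional expected cost is convex and invariant under sign changes outside $S$. So we may assume that $\hat x$ is supported on $S$. With $X=\|\hat x\|$, this cost is at least
$$1+\tfrac12\big((1+X^p)^{1/p}-1\big)-\frac{n^{1-1/p}}kX\ \ge\ 1+c\min\{X,X^p\}-\frac{X}{An^{1/p}} .$$
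For large $A$ the right side is at least $1-Cb/A\ge1-b/(4p)$, for all $X\ge0$. Hence $\mathcal R_n(\mathcal N_p)\ge1+b/(4p)$.

*Upper bound.* For $p<2$, use Theorem 5.1 with $q=2$. For $p\ge2$ we have the Clarkson–McCarthy inequality [12],
$$\|\tfrac{u+v}2\|^p+\|\tfrac{u-v}2\|^p\le\tfrac12\big(\|u\|^p+\|v\|^p\big).\tag{12}$$
If nonzero vectors $u,v$ have normalizations at distance $\delta$, then (12) and the triangle inequality give $\|u\|+\|v\|-\|u+v\|\ge c\min\{\|u\|,\|v\|\}\,\delta^p$. Also $\operatorname{dist}(v,\mathbb Ru)\le\delta\|v\|$. Thus there is $c_0>0$ such that
$$\|u\|+\|v\|-\|u+v\|\ge c_0\,\frac{\operatorname{dist}(v,\mathbb Ru)^p}{\|u\|^{p-1}}\qquad\text{if }u\ne0,\ \|v\|\le5\|u\|.\tag{13}$$

We describe a step that improves a given point $x$. Draw one observation $t$, and put $u=x-t$ and $R=\|u\|$. If $R=0$, let $x^+=x$. Otherwise draw $t_1,\dots,t_m$ and let $x^+=x+\xi u+w$, where $\xi\in\mathbb R$ and $w\in\mathcal A$ minimize
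$$\frac1m\sum_{i=1}^m\|x+\xi u+w-t_i\|+\psi(\xi,w),\qquad\psi(\xi,w):=\frac{R\xi^2}{\sqrt m}+\frac{c_0\|w\|^p}{6R^{p-1}} .$$
Each distance is 1-Lipschitz for the norm $R|\xi|+\|w\|$. By (12), for two pairs at distance $e$ in this norm, the left side of the hypothesis of Theorem 2.2 is at least $cR\min\{m^{-1/2}(e/R)^2,(e/R)^p\}$. So that theorem applies with $e_0=CRm^{-a}$.

Let $x^*$ be optimal, $h=x^*-x$ and $E(x)=\phi(x)-\phi^*$. Suppose first that $h\neq0$. Put $v=x^*-t$ and $\Gamma(t)=\|u\|+\|v\|-\|u+v\|\ge0$. Then
$$\mathbb E\Gamma(t)=\phi(x)+\phi^*-2\phi\big(\tfrac{x+x^*}2\big)\le E(x).$$
By Lemma 3.1, the event $R>\|h\|/4$ has probability at least $1/3$. On this event $\|v\|\le5\|u\|$. Write $h=\xi u+w$ with $\|w\|=\operatorname{dist}(h,\mathbb Ru)=\operatorname{dist}(v,\mathbb Ru)$. Then $|\xi|\le8$, and (13) gives $\psi(\xi,w)\le64Rm^{-1/2}+\Gamma(t)/6$. In Theorem 2.2 we compare with this pair on the event, and with $(0,0)$ outside it. Since $\mathbb ER=\phi(x)$,
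$$\mathbb EE(x^+)\le\big(\tfrac23+\tfrac16\big)E(x)+Cm^{-a}\phi(x)\le0.9\,E(x)+Cm^{-a}\phi^*,$$
once $m$ exceeds a constant. If $h=0$, comparison with $(0,0)$ gives the same bound.

Start from a single observation, for which $\mathbb EE(x)\le\phi^*$. Perform $J=\lceil5\ln n\rceil$ steps, the $j$th with $m_j=\lfloor0.95^{J-j}n/40\rfloor$. For large $n$, all the $m_j$ are large and at most $n$ observations are used. The final expected relative error is at most
$$0.9^J+C\sum_{j=1}^J0.9^{J-j}m_j^{-a}\le Cn^{-a}.$$
Small values of $n$ are covered by $\mathcal R_n\le2$. □

For $p>2$ this improves on the rate $n^{-1/p}$ given by general stochastic convex optimization.

## 8 Concluding remarks

The proof of Theorem 5.1 uses two properties of the model: distances do not increase under multiplication by a contraction, and the facility may be placed anywhere. Example 3.1 shows that the theorem does not extend to arbitrary norms of finite cotype. It also shows that a characterization covering all norms cannot be invariant under equivalent renorming. We have not treated problems in which the facility is restricted to a convex set.

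Algorithm 5.1 solves one convex program with a number of demand points independent of the dimension. That program still has the dimension of the space, and we make no claim about its running time. We do not know whether the logarithmic factor in Theorem 5.1 is needed. In particular, it remains to decide whether $O(\varepsilon^{-2})$ observations suffice for the nuclear norm.
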